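# Forecast Instability or State Dependence? Detection Boundaries under a Continuous Record with Exogenous State Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecast may lose accuracy because something has changed, or because the economy has reached a state in which it is always inaccurate. We determine when these explanations can be told apart from $T$ observations over a fixed time span. The forecast errors have Gaussian innovations independent of a $q$-dimensional state. The state is a nondegenerate Itô process with exogenous covariance. Under stability, the log error variance is an unknown function of the state in a given Hölder ball of order $s$, with $s\ge1$ if $q\le3$. Among tests valid conditionally on the state, the smallest detectable break at an unknown interior date has exact order
$$T^{-1/2},\quad (\log T/T)^{1/2},\quad T^{-s/(2s+1)},\quad T^{-s/(2s+2)},\quad (\log T/T)^{s/(2s+2)}$$
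for $q=1,2,3,4$ and $q\ge5$, respectively. The regimes come from the self-intersections of Brownian paths. If $q\ge5$ and $s<2(q-4)/(q-2)$, every continuously differentiable time trend is almost surely an $s$-Hölder function of the state, so small trends remain undetectable at every sample size. Above this threshold we find the detection exponent for trends, assuming $s\le2$ if $q\ge7$. We also find the exponent for short-lasting episodes. One test, with finite-sample size control, attains all these rates and exponents.

## 1 Introduction

Predictors that work in one period often fail in the next. Giacomini and Rossi (2009) test for such failure by comparing average losses in and out of sample. Casini (2018) makes the comparison local. He lets the sampling interval shrink over a fixed span and tests whether the path of expected losses is smooth, using adjacent blocks of observations. For paths that are $\mathfrak a$-Hölder in time, Bibinger, Jirak and Vetter (2017) show that the smallest detectable jump in variance has order $(\log T/T)^{\mathfrak a/(2\mathfrak a+1)}$. At Brownian roughness this is about $T^{-1/4}$.

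These hypotheses describe how performance moves over time, but not why. One of Casini's motivating examples is the suggestion of Ng and Wright (2013) that credit spreads predict better when leverage is high. If so, a change in performance need not mean that anything has broken. The forecaster should then condition on leverage and keep the old data, whereas after a break the old data mislead. Conversely, a slow but real deterioration satisfies a null hypothesis of smoothness in time. This suggests the following notion.

**Definition 1.1.** A forecasting method is *stable given the state* if its expected loss is a time-invariant smooth function of observed state variables.

The difficulty is that the relevant states are persistent. Over a fixed span, they may never return to the values they took before a suspected break. A flexible function of the state can then imitate the passage of time. We measure how well it can do so.

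We assume Gaussian innovations independent of the state, a known Hölder ball of order $s$, and a nondegenerate Itô state with exogenous covariance. Tests must hold their size conditionally on the state. The detection boundaries are as follows, where $s_q=2(q-4)/(q-2)$.

| Number of states $q$ | Break at an unknown interior date (exact order) | Smooth trend (up to a factor $T^{o(1)}$) |
|---|---|---|
| 1 | $T^{-1/2}$ | $T^{-1/2}$ |
| 2 | $(\log T/T)^{1/2}$ | $T^{-1/2}$ |
| 3 | $T^{-s/(2s+1)}$ | $T^{-s/(2s+1)}$ |
| 4 | $T^{-s/(2s+2)}$ | $T^{-s/(2s+2)}$ |
| $\ge5$ | $(\log T/T)^{s/(2s+2)}$ | $T^{-(s-s_q)/(2s+2)}$ if $s>s_q$; does not shrink if $s<s_q$ |

The first three rows assume $s\ge1$. The last entry assumes $s\le2$ when $q\ge7$.

Consider Lipschitz state dependence, $s=1$. With one state variable, a break is detectable at the parametric rate. With five or more, the boundary is $(\log T/T)^{1/4}$, the rate known for adjacent blocks, and it does not worsen as further states are added. Trends behave differently. With five states their boundary is about $T^{-1/12}$, and with seven, calendar time is itself a Lipschitz function of the state.

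The confusion between breaks and nonlinearity is well known in parametric models [Koop and Potter (2001), Carrasco (2002)]. State-dependent forecast performance is studied by Giacomini and White (2006) and Odendahl, Rossi and Sekhposyan (2023). Nonparametric stability tests such as those of Su and Xiao (2008), Vogt (2015) and Mohr and Neumeyer (2020) assume weakly dependent regressors, which keep revisiting the same region. With high-frequency data, Podolskij and Rosenbaum (2012) and Li, Todorov and Tauchen (2016) test functional relations involving volatility, and Brutsche and Riepl (2026) obtain sharp boundaries for testing constant volatility. To our knowledge, neither the boundaries above nor the identification threshold $s_q$ appear in this literature.

Several of our tools are borrowed. Contrasts that allow for worst-case bias come from Donoho (1994) and Armstrong and Kolesár (2021). Scale-dependent critical values follow Dümbgen and Spokoiny (2001), and mixture lower bounds follow Ingster and Suslina (2003). The special role of dimensions two and four for Brownian paths is classical [Dvoretzky, Erdős and Kakutani (1950), Lawler (1991)]. We prove the path estimates that we need, one of them by the two-parameter martingale method described in Khoshnevisan (2002). The representation of time as a function of position is in the spirit of Whitney (1935).

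Section 2 presents the model and the test. Section 3 treats size and permanent breaks, and Section 4 treats episodes and trends. Section 5 discusses extensions and limitations, and Section 6 concludes. All proofs are in the Appendix.

## 2 The Statistical Environment

The evaluation period is $[0,1]$ and the sampling interval is $h=1/T$. Limits are taken as $T\to\infty$. We write $a\asymp b$ when $a/b$ is bounded away from zero and infinity.

### 2.1 The Forecasting Problem

The evaluator observes states $x_k=X_{kh}\in\mathbb R^q$ and forecast errors
$$e_k=h^{1/2}\exp\{(v(x_k)+g_k)/2\}\,\eta_k,\qquad k=1,\dots,T. \tag{2.1}$$
The $\eta_k$ are i.i.d. $\mathscr N(0,1)$ and independent of $X$. The function $v$ describes stable state dependence of the quadratic loss. The deterministic vector $g$ describes instability.

For $s>0$, let $p=\lceil s\rceil-1$. Let $\|v\|_s$ be the largest of the sup norms of the derivatives of $v$ of order at most $p$ and the $(s-p)$-Hölder constants of those of order $p$. We assume
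$$v\in\boldsymbol C=\{v:\|v\|_s\le K\},$$
with $s$ and $K$ given.

Estimation error and mild misspecification add a predictable term to $\eta_k$. This has little effect on the losses.

**Lemma 2.1.** *Let $\hat e_k$ be given by (2.1) with $\eta_k+b_k$ in place of $\eta_k$. Suppose that, for some filtration $(\mathscr H_k)$, $X$ is $\mathscr H_0$-measurable, $b_k$ is $\mathscr H_{k-1}$-measurable, and $\eta_k$ is $\mathscr H_k$-measurable and independent of $\mathscr H_{k-1}$. Then the laws of $(x_k,\hat e_k^2)_{k\le T}$ and $(x_k,e_k^2)_{k\le T}$ are within $\frac12(\sum_k\mathbb Eb_k^4)^{1/2}$ in total variation.*

The bound vanishes if $b_k$ is $o(T^{-1/4})$ in $L^4$ uniformly in $k$, whatever the forecasting scheme. This covers Casini's drift $\mu h^{1-\vartheta}$ when $\mu$ and $g$ are bounded and $\vartheta<1/4$. From now on we work with (2.1).

### 2.2 The Continuous-Time Model for the State

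**Assumption 2.1.** The law of $X$ does not depend on $T$, and
$$X_t=X_0+\int_0^t\mu_u\,du+\int_0^t\sigma_u\,dW_u.$$
Here $W$ is a $q$-dimensional $(\mathscr F_t)$-Wiener process, and $\mu$ is adapted with $\int_0^1|\mu_u|^2du<\infty$ a.s. The whole path of $\sigma$ is $\mathscr F_0$-measurable. The eigenvalues of $\sigma_u\sigma_u'$ lie in $[1/\kappa,\kappa]$ for a constant $\kappa$.

**Assumption 2.2.** If $q\le3$, then $s\ge1$.

Assumption 2.1 includes the Ornstein–Uhlenbeck limits of nearly integrated vector autoregressions. It also allows stochastic volatility that is independent of $W$, however rough.

### 2.3 The Hypotheses of Interest

The null hypothesis is $H_0:g=0$. Fix $\alpha\in(0,1)$. A test $\phi(x,e)\in[0,1]$ has *level $\alpha$* if
$$\mathbb E_{v,0}(\phi\mid x)\le\alpha\quad\text{for all }v\in\boldsymbol C\text{ and all }x=(x_1,\dots,x_T).$$
This is equivalent to size control under every law of the state. As in Hansen (2000), a change in the behavior of the conditioning variables should not be reported as instability.

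The power against a set $\mathscr A$ of alternatives is
$$\Pi(\phi,\mathscr A)=\inf_{g\in\mathscr A}\ \mathbb E\Big[\inf_{v\in\boldsymbol C}\mathbb E_{v,g}(\phi\mid X)\Big].$$
Thus both size and power refer to the least favorable $v$ for the realized path. Below, $\sup_\phi$ runs over all level-$\alpha$ tests.

Call $g$ a *shift of size $d$ on $(k_0,k_1]$* if it vanishes outside this range and, within it, is either everywhere at least $d$ or everywhere at most $-d$. We consider three families.

- **Breaks.** $\mathscr B(d)$ contains the shifts of size $d$ with $k_1=T$ and $\lambda T\le k_0\le(1-\lambda)T$, for a fixed $\lambda\in(0,1/2)$.
- **Episodes.** $\mathscr E_\delta(d)$ contains the shifts of size $d$ with $k_1-k_0=\lceil T^{1-\delta}\rceil\le k_0$ and $k_1\le T$, for a fixed $\delta\in(0,1)$.
- **Trends.** $\mathscr D_\gamma(d)$ contains the single vector $g_k=d\,\gamma(kh)$, for a fixed nonconstant $\gamma\in C^1[0,1]$.

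### 2.4 The Test Statistic

The test compares pairs of windows, adjacent or not. It weights the observations so that the two windows have nearly the same states.

For $m=1,\dots,\lceil\log_2T\rceil$, a *window of order $m$* is a nonempty set $\{k:i2^{-m}<kh\le j2^{-m}\}$ with integers $0\le i<j\le2^m$. At the highest order, every run of consecutive indices is a window.

Let $A$ and $B$ be windows of order $m$, with $A$ entirely before $B$. Let $\mathscr W(A,B)$ be the set of $w\in\mathbb R^T$ supported on $A\cup B$ such that
$$w\ge0\text{ on }B,\qquad\sum_Bw_k=1,\qquad\sum_Aw_k=-1,\qquad\sum_A|w_k|\le2.$$
Put $z_m=\log(2^{5m+1}/\alpha)$ and
$$\chi_m(A,B)=\min_{w\in\mathscr W(A,B)}\Big\{\sup_{v\in\boldsymbol C}\Big|\sum_kw_kv(x_k)\Big|+6\|w\|_2\sqrt{z_m}+4\|w\|_\infty z_m\Big\}.\tag{2.2}$$
No two distinct elements of $\mathscr W(A,B)$ are proportional, so the objective is strictly convex. Its minimizer $\hat w=\hat w(m,A,B)$ is therefore unique and is a continuous function of $x$. Define
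$$\mathrm S_{\max}=\max_{m,A,B}\frac{|\sum_k\hat w_k\log e_k^2|}{\chi_m(A,B)},\qquad\phi^*=\mathbf 1\{\mathrm S_{\max}>1\}.$$
The test uses $s$, $K$ and $\alpha$. It needs no block length and no information about the date, duration or form of the instability.

## 3 Size and the Detection Boundary for a Break

**Theorem 3.1.** *In model (2.1), $\phi^*$ has level $\alpha$ for every $T\ge2$.*

Define
$$d_T=\begin{cases}T^{-1/2},&q=1,\\(\log T/T)^{1/2},&q=2,\\T^{-s/(2s+1)},&q=3,\\T^{-s/(2s+2)},&q=4,\\(\log T/T)^{s/(2s+2)},&q\ge5.\end{cases}$$

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold. For every $\varepsilon>0$ there are constants $0<c<C<\infty$ such that*

*(i) $\liminf_T\Pi(\phi^*,\mathscr B(Cd_T))\ge1-\varepsilon$;*

*(ii) $\limsup_T\sup_\phi\Pi(\phi,\mathscr B(cd_T))\le\alpha+\varepsilon$.*

**Remark 3.1.** The regimes have a geometric explanation. Match observations before and after the break whose states are within a distance $r$. The bias is of order $r^s$. The fraction of the sample that can be matched is of order
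$$1,\qquad1/\log(1/r),\qquad r,\qquad r^2\log(1/r),\qquad r^2$$
in the five cases. For $q\le3$, the two parts of the path meet at times far from the break, so a coarse grid of candidate dates suffices. For $q\ge4$, the matches lie close to the break, and the search over dates costs a factor $\log T$. When $q=4$, this cost cancels the logarithmic gain in matches.

## 4 Short-Lasting and Gradual Instability

We say that a family $\mathscr A(d)$ has *detection exponent* $\beta$ if both of the following hold:

- $\Pi(\phi^*,\mathscr A(T^{-\beta'}))\to1$ for every $\beta'\in(0,\beta)$;
- $\limsup_T\sup_\phi\Pi(\phi,\mathscr A(T^{-\beta'}))\le\alpha$ for every $\beta'>\beta$.

### 4.1 Short-Lasting Instability

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, $\mathscr E_\delta$ has detection exponent*
$$\beta=\begin{cases}\dfrac{1-\delta}2,&q\le2,\\[2mm]\min\Big\{\dfrac{1-\delta}2,\ \dfrac{s(1-\delta/2)}{2s+1}\Big\},&q=3,\\[2mm]\min\Big\{\dfrac{1-\delta}2,\ \dfrac s{2s+2}\Big\},&q\ge4.\end{cases}$$

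The exponent $(1-\delta)/2$ is the one that would apply if $v$ were known. Unknown state dependence therefore leaves the exponent unchanged, in every dimension, for episodes with $\delta\ge1/(s+1)$. The theorem includes episodes at the very end of the sample.

### 4.2 Gradual Instability

Let $s_q=2(q-4)/(q-2)$ for $q\ge5$, and let $s_q=0$ for $q\le4$.

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold.*

*(i) Suppose $q\ge5$ and $s<s_q$. Almost surely there is a function $f$, depending on the path, with $\|f\|_s<\infty$ and*
$$f(X_t)=\gamma(t)\quad\text{for all }t\in[0,1].$$
*Consequently $\sup_T\sup_\phi\Pi(\phi,\mathscr D_\gamma(d))\to\alpha$ as $d\downarrow0$. A test that has level $\alpha$ for every $K$ has power at most $\alpha$ against $\mathscr D_\gamma(d)$ for all $d$ and $T$.*

*(ii) Suppose $s>s_q$, and $s\le2$ if $q\ge7$. Then $\mathscr D_\gamma$ has detection exponent $1/2$ for $q\le2$, $s/(2s+1)$ for $q=3$, and*
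$$\frac{s-s_q}{2s+2}\quad\text{for }q\ge4.$$

**Remark 4.1.** For $q\ge5$, the longest time after which the path returns to within $r$ of an earlier position is roughly $r^{s_q}$. Over that time a trend moves by $dr^{s_q}$, while the matching bias is $r^s$. The trend is visible at small scales only when $s>s_q$. The proof attains the optimal exponent with a single such near-return.

## 5 Extensions and Limitations

The proofs use the law of the errors only through the tail bound (A.6) and Lemma A.6. Both also hold for observations $y_k=v(x_k)+g_k+\eta_k$. With $y_k$ in place of $\log e_k^2$, all four theorems therefore apply to structural change in Gaussian nonparametric regression on $q$ exogenous integrated regressors, normalized as in Assumption 2.1.

Several cases remain open:

- the critical smoothness $s=s_q$;
- the ranges of $s$ excluded in Assumption 2.2 and Theorem 4.2(ii);
- feedback from the forecast errors to the state.

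The lower bounds concern tests that are valid conditionally on the state. A test that relies on a known law for $X$ and controls only unconditional size may do better. Finally, the constants in (2.2) are conservative, and we have not studied small-sample power.

## 6 Conclusions

In the model studied here, the separation of forecast instability from state dependence is governed by how often the state returns near its own past. With at most three state variables, distant periods can be compared, and this improves polynomially on the rate of local comparisons. With five or more, local comparison is rate-optimal for breaks, while small trends are undetectable below an explicit smoothness threshold. Adding persistent conditioning variables can thus make a drifting forecast model look exactly stable.

## Appendix: Mathematical Proofs

### A.1 Additional Notation

The constants $c,C>0$ may change from line to line. They depend only on $(q,s,K,\kappa,\alpha,\lambda,\delta,\gamma)$ unless we indicate otherwise. An interval used as an index set stands for the integers it contains.

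Put $\pi_t=(1+t)^{-q/2}$ and
$$\omega(I,J)=\sum_{i\in I,\,j\in J}\pi_{i+j},\quad H(M)=\omega([0,M],[0,M]),\quad G(M)=\sum_{0\le i\le M}\pi_i,\quad\nu(M)=\frac{H(M)}{G(M)}.$$
For $M\ge2$, $H(M)$ has order $M^{2-q/2}$ if $q\le3$, $\log M$ if $q=4$, and $1$ if $q\ge5$. Hence
$$\nu(M)\asymp M,\quad M/\log M,\quad M^{1/2},\quad\log M,\quad1\qquad\text{for }q=1,2,3,4,\ge5.\tag{A.1}$$
Let $r_*=d_T^{1/s}$. Let $z^*=1$ if $q\le3$ and $z^*=\log T$ if $q\ge4$. By (A.1) and Assumption 2.2, for large $T$,
$$Td_T^2\,r_*^2\,\nu(r_*^{-2})\asymp z^*,\qquad Tr_*^2\ge1.\tag{A.2}$$

Fix a smooth $\varphi\ge0$, supported in $[-1,1]^q$, whose integer translates sum to one. For $\mathbf a\in\mathbb Z^q$, write $\varphi_{r,\mathbf a}(x)=\varphi(x/r-\mathbf a)$. The supports have bounded overlap, so for $r\le1$,
$$\Big\|\sum_{\mathbf a}c_{\mathbf a}\varphi_{r,\mathbf a}\Big\|_s\le Cr^{-s}\sup_{\mathbf a}|c_{\mathbf a}|.\tag{A.3}$$
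The same bound holds for sums of the products $\varphi_{r,\mathbf a}\varphi_{2r,\mathbf b}$. Put $\Lambda=4\sqrt q$. The supports at scales $r$ and $2r$ have diameter at most $\Lambda r$.

### A.2 Localization

Switch off the drift when $\int|\sigma^{-1}\mu|^2$ reaches a large constant. The resulting process equals $X$ with probability close to one. By Girsanov's theorem, its law is equivalent to that of the driftless process. Hence the law of $X$ is absolutely continuous with respect to the driftless law.

Every argument below shows that a property of the path holds almost surely, or outside an event of arbitrarily small probability. We may therefore set $\mu=0$ and condition on $\mathscr F_0$. Then $X$ has independent Gaussian increments. Extend it to all of $\mathbb R$ with standard Brownian increments.

Suppose $Z$ is centered Gaussian with covariance eigenvalues in $[t/\kappa,\kappa t]$. For fixed $R,R'>0$, the form of its density gives
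$$\sup_y\mathbb P(|Z-y|\le R)\le C_R\pi_t,\qquad\mathbb P(|Z-y|\le R)\ge c_{R,R'}t^{-q/2}\ \text{ if }t\ge1,\ |y|\le R'\sqrt t.\tag{A.4}$$

For a date $\tau$ and a scale $r$, define
$$U_t=\frac{X_{\tau-r^2t}-X_\tau}r,\qquad V_t=\frac{X_{\tau+r^2t}-X_\tau}r,\qquad t\ge0.$$
These processes are independent, and their increments satisfy (A.4). Let $\mathscr G_t$ be generated by both up to time $t$. A pair of integers $(i,j)$ is *close* if $|U_i-V_j|\le1$.

### A.3 Preliminary Lemmas

**Lemma A.1.** *Let $I,J\subset[0,M]$ be intervals, and let $S$ count the close pairs in $I\times J$. Let $Q$ count the ordered couples of close pairs $(i,j),(i',j')$ in $I\times J$ with $i=i'$ or $j=j'$. Then*
$$\mathbb ES^2\le C\omega(I,J)H(M),\qquad\mathbb EQ\le C\omega(I,J)G(M).$$
*If $I,J\subset[a,M]$ and $t_0\le a/2$, the same bounds hold conditionally on $\mathscr G_{t_0}$.*

*Proof.* Consider two pairs $(i,j)$ and $(i',j')$. Let $Z=U_{i\wedge i'}-V_{j\wedge j'}$. Let $\Delta U$ and $\Delta V$ be the increments between the two indices of each process. They are independent of $Z$.

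If both pairs are close, then $|\Delta U\pm\Delta V|\le2$, with a sign fixed by the order of the indices. Also, $Z$ lies in a unit ball whose center is a function of $(\Delta U,\Delta V)$. By (A.4), both pairs are close with probability at most
$$C\pi_{i\wedge i'+j\wedge j'}\,\pi_{|i-i'|+|j-j'|}.$$
Sum over the minima, which lie in $I\times J$, and over the differences, which lie in $[0,M]^2$. For $Q$, one of the differences is zero. This gives both bounds. Conditioning on $\mathscr G_{t_0}$ shifts $Z$ and reduces its variance parameter by at most one half. $\square$

**Lemma A.2.** *Let $0<r\le1/2$ and $0<u\le1$.*

*(i) For fixed $t\in[0,1]$, the probability that $|X_{t'}-X_t|\le\Lambda r$ for some $t'\in[0,1]$ with $|t'-t|\ge u$ is at most $Cp_r(u)$, where*
$$p_r(u)=1\ \ (q=1),\qquad\frac{\log(2/u)}{\log(1/r)}\ \ (q=2),\qquad1\wedge(r^2/u)^{(q-2)/2}\ \ (q\ge3).$$

*(ii) Let $u\ge r^2$ and fix $\tau$. The probability that $|X_{t'}-X_t|\le\Lambda r$ for some $t\in[0,\tau]$ and $t'\in[\tau+u,1]$ is at most*
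$$C\frac{\log(2/u)}{\log(1/r)}\ \ (q=4),\qquad C(r^2/u)^{(q-4)/2}\ \ (q\ge5).$$

*Proof.* (i) We treat $t'>t$; the reversed process handles $t'<t$. By (A.4), the expected time spent within $\Lambda r$ of $X_t$ during $[t+u,t+2]$ is at most $Cr^q\int_u^2y^{-q/2}dy$. Given a first visit during $[t+u,t+1]$, the strong Markov property and (A.4) bound this expected time below by $cr^q\int_{r^2}^1y^{-q/2}dy$. The ratio of the two bounds gives the claim.

(ii) Put $M=r^{-2}$, $I=[0,3M]$ and $J=[uM,3M]$. With $S$ as in Lemma A.1, let
$$Y_{t,t'}=\mathbb E(S\mid U_{[0,t]},V_{[0,t']}).$$
Since $U$ and $V$ are independent, $Y$ is a martingale in each index, and $\sup_{t'}Y_{t,t'}$ is a submartingale in $t$. Two applications of Doob's inequality, over rational indices, give
$$\mathbb E\sup Y_{t,t'}^2\le16\,\mathbb ES^2\le C\omega(I,J)H(M).$$
On the event in question, there are rationals $t\le M$ and $t'\in[uM,M+1]$ with $|U_t-V_{t'}|\le\Lambda+1$. Summing the lower bound in (A.4) over $i\ge t+1$ and $j\ge t'+1$ gives $Y_{t,t'}\ge cH(M)$. The event therefore has probability at most $C\omega(I,J)/H(M)$. Finally, $\omega(I,J)\le C\sum_{uM\le j\le3M}j^{1-q/2}$, which gives the stated bounds. $\square$

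We next turn close pairs into contrasts. Let $P$ be the dimension of the space of polynomials of degree at most $p$. There are points $\xi_0=0,\xi_1,\dots,\xi_{P-1}$ with the following property. Whenever $|y|\le2$ and $|\xi_l'-\xi_l|\le1$ for all $l$, there are weights $L_l$ such that
$$\sum_l|L_l|\le2,\qquad F(y)=\sum_lL_lF(\xi_l')\quad\text{for every such polynomial }F.\tag{A.5}$$
To obtain them, dilate a unisolvent set containing $0$ by a large factor. As the factor grows, the Lagrange weights converge uniformly to $(1,0,\dots,0)$.

Call $i$ *regular* for $U$ if
$$|U_t-U_i-\xi_l|\le1\quad\text{for all }t\in[i+2l,i+2l+1]\text{ and }0\le l<P.$$
Define regularity for $V$ in the same way. This event depends only on the increments over $[i,i+2P]$.

Its probability is at least $c$. Indeed, by (A.4), in each gap the process moves to within $1/2$ of the next target with probability at least $c$. It then stays within $1/2$ of its position for one unit of time with probability at least that for $\sqrt\kappa$ times a Wiener process. The last step is Anderson's (1955) inequality: adding an independent centered Gaussian process cannot increase the probability of a closed symmetric convex set.

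An *edge* is a close pair $(i,j)$ with $i$ regular for $U$ and $j$ regular for $V$. A *matching* is a set of edges with distinct $i$'s and distinct $j$'s.

**Lemma A.3.** *Let $I=[a,b]$ contain an integer, with $a\ge1$, and put $\psi=\omega(I,I)/H(b)$. Let $t_0\le a/2$. On the event $|U_{t_0}-V_{t_0}|\le\sqrt a$, with probability at least $c\psi$ given $\mathscr G_{t_0}$, the set $I\times I$ contains a matching of size at least $1\vee c\psi^2\nu(b)$.*

*Proof.* All probabilities are conditional on $\mathscr G_{t_0}$. Write $\omega=\omega(I,I)$, and let $N$ be the number of edges. Independence of increments and (A.4) give $\mathbb EN\ge c\omega$. Lemma A.1 gives $\mathbb EN^2\le C\omega H(b)$. By the Paley–Zygmund inequality, $N\ge c\omega$ with probability at least $c_1\psi$.

By Lemma A.1 and Markov's inequality, $Q\le C\omega G(b)/\psi$ outside an event of probability $c_1\psi/2$.

Order the edges at random, and keep each edge that precedes all others sharing an index with it. The result is a matching. By the Cauchy–Schwarz inequality, its expected size is at least $N^2/Q$. When both bounds hold, $N^2/Q\ge c\psi\omega/G(b)=c\psi^2\nu(b)$, and $N\ge1$. $\square$

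**Lemma A.4.** *Let $\tau$ be a sample date, and let $r^2=nh$ for an integer $n$, called the block size. Suppose $[a,b]^2$ contains a matching of size $N$, with $a\ge1$. Let $A$ and $B$ be windows of order $m$ on the left and right of $\tau$. Suppose each contains all sample dates on its side whose distance from $\tau$ lies in $[ar^2,(b+2P)r^2]$. Then*
$$\chi_m(A,B)\le C\Big\{r^s+\sqrt{\frac{z_m}{nN}}+\frac{z_m}{nN}\Big\}.$$

*Proof.* Each half-open unit interval of rescaled time is a block of $n$ observations. For each matched edge $(i,j)$ and each $o\le n$, form a contrast as follows. Give weight $1$ to the $o$-th observation in block $j$ of $V$. Give weight $-L_l$ to the $o$-th observation in block $i+2l$ of $U$, where the $L_l$ come from (A.5) after translating by $U_i$.

This contrast annihilates polynomials of degree at most $p$, and its states lie within $Cr$ of one another. By Taylor's theorem, its value at any $v\in\boldsymbol C$ is at most $Cr^s$ in absolute value.

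The average $w$ of the $nN$ contrasts belongs to $\mathscr W(A,B)$. Each observation is used at most $P$ times. Hence $\|w\|_\infty\le2P/(nN)$ and $\|w\|_2^2\le3\|w\|_\infty$. Substitute $w$ into (2.2). $\square$

**Lemma A.5.** *For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. Let $\tau$ be a sample date and let $\ell\le\tau\wedge(1-\tau)$. Suppose $n\ge C_\varepsilon$ and $M=\ell T/n\ge C_\varepsilon$. With probability at least $1-\varepsilon$, there is a triple $(m,A,B)$ with the dates of $A$ in $(\tau-\ell,\tau]$, the dates of $B$ in $(\tau,\tau+\ell]$, and*
$$\chi_m(A,B)\le C_\varepsilon\{(nh)^{s/2}+\sqrt\zeta+\zeta\},\qquad\zeta=\frac z{n\nu(M)}.$$
*Here $z=1+\log(1/\ell)$ if $q\le3$ and $z=\log T$ if $q\ge4$.*

*Proof.* Fix an integer $R$ and a small $\theta>0$. We apply Lemma A.3 in trials $l=1,\dots,R$ at increasing distances from $\tau$:

- For $q\le3$, use block size $n_l=n$, with $a_l=\theta^{R+1-l}M$ and $b_l=2a_l$.
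- For $q=4$, use block size $n_l=n$, with $a_l=M^{4^{l-R-1}}$ and $b_l=a_l^2$.
- For $q\ge5$, use block size $n_l=\lceil\theta^{R+1-l}n\rceil$, with $a_l=b_l=1$.

Trial $l$ covers calendar distances from $t_l=a_ln_lh$ to $t_l'=(b_l+2P)n_lh$. If $n$ and $M$ exceed a constant depending on $(R,\theta)$, then
$$\psi\ge c,\qquad t_l'\le C\theta t_{l+1},\qquad t_R'\le C\theta\ell,$$
with $c$ and $C$ independent of $(R,\theta)$.

The starting condition of Lemma A.3 holds for the first trial with $t_0=0$. For trial $l+1$, it reads $|X_{\tau+t_l'}-X_{\tau-t_l'}|\le\sqrt{t_{l+1}}$. By Chebyshev's inequality, it fails with probability at most $C\theta$. When it holds, the trial succeeds with conditional probability at least $c$, whatever the earlier outcomes. All trials therefore fail with probability at most $(1-c)^R+CR\theta$. Choose $R$, and then $\theta$, to make this less than $\varepsilon$.

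By (A.1), a successful trial yields a matching of size $N$ with $n_lN\ge c_\varepsilon n\nu(M)$. If $q\ge4$, apply Lemma A.4 with windows of the highest order, for which $z_m\le C\log T$. If $q\le3$, use the least $m$ with $2^{-m}\le t_1/2=\theta^R\ell/2$. Windows of this order can cover the distances $[t_1,t_R']$ on each side while staying within the required intervals. For this order, $z_m\le C_\varepsilon z$. $\square$

**Lemma A.6.** *Fix $x$ and alternatives $g^1,\dots,g^J$. Suppose that, for all but $J_0$ of them, there is $v_i\in\boldsymbol C$ such that the residuals $\rho^i_k=g^i_k-v_i(x_k)$ satisfy $\|\rho^i\|_\infty\le1/4$ and $\|\rho^i\|_2^2\le\Delta$. Suppose also that these residual vectors have disjoint supports. Then every level-$\alpha$ test satisfies*
$$\frac1J\sum_{i=1}^J\inf_{v\in\boldsymbol C}\mathbb E_{v,g^i}(\phi\mid x)\le\alpha+\frac{J_0}J+\sqrt{\frac{e^\Delta-1}J}.$$

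*Proof.* Let $\mathcal L_i$ be the likelihood ratio of $(v,g)=(-v_i,g^i)$ to $(0,0)$. A Gaussian integral gives
$$\mathbb E_{0,0}\mathcal L_i^2=\prod_k\{1-(e^{\rho_k^i}-1)^2\}^{-1/2}\le e^{\Delta}.$$
Since the supports are disjoint, the $\mathcal L_i$ are independent under $(0,0)$. Hence $\mathbb E_{0,0}|\sum_i(\mathcal L_i-1)|\le\sqrt{J(e^\Delta-1)}$, where the sum omits the $J_0$ exceptions. Use $\mathbb E_{0,0}\phi\le\alpha$, and bound the power at each exception by one. $\square$

### A.4 Proofs for Sections 2 and 3

**Proof of Lemma 2.1.** The density ratio of $|\eta+b|$ to $|\eta|$ is $e^{-b^2/2}\cosh(by)$. Its second moment is $\cosh b^2$. The Kullback–Leibler divergence is therefore at most $\log\cosh b^2\le b^4/2$. By the chain rule and convexity, the divergence between the two joint laws is at most $\sum_k\mathbb Eb_k^4/2$. Pinsker's inequality completes the proof. $\square$

**Proof of Theorem 3.1.** The cumulant generating function of $\log\eta^2$ has second derivative $\sum_{j\ge0}(j+\frac12+t)^{-2}$. This is less than $18$ for $|t|\le1/4$. If $\sum w_k=0$, Chernoff's bound with $t=\min\{\sqrt z/(3\|w\|_2),1/(4\|w\|_\infty)\}$ gives
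$$\mathbb P\Big(\Big|\sum_kw_k\log\eta_k^2\Big|>6\|w\|_2\sqrt z+4\|w\|_\infty z\Big)\le2e^{-z}.\tag{A.6}$$
The weights $\hat w$ are fixed given $x$. There are at most $2^{4m}$ pairs of windows of order $m$. Under $H_0$, the rejection probability is therefore at most $\sum_m2^{4m+1}e^{-z_m}\le\alpha$. $\square$

Applying (A.6) with $z=Rz_m$, for $R\ge1$, gives a power criterion. If some triple $(m,A,B)$ satisfies
$$\Big|\sum_kw_kg_k\Big|>(R+1)\chi_m(A,B)\quad\text{for all }w\in\mathscr W(A,B),\tag{A.7}$$
then $\inf_{v}\mathbb E_{v,g}(\phi^*\mid x)\ge1-2e^{-R}$.

**Proof of Theorem 3.2(i).** Apply Lemma A.5 with $\tau=k_0h$, $\ell=\lambda$ and $n=\lceil C_\varepsilon Tr_*^2\rceil$. By (A.2), with probability at least $1-\varepsilon$ it gives a triple with $\chi_m(A,B)\le C_\varepsilon'd_T$. This bound is uniform in $k_0$.

The shift vanishes on $A$, and the weights on $B$ are nonnegative and sum to one. Hence $|\sum w_kg_k|\ge d$. Criterion (A.7) therefore holds with $R$ as large as desired when $d/d_T$ is a large constant. $\square$

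**Proof of Theorem 3.2(ii).** We first construct a stable function that imitates $g_k=d\,\mathbf 1\{k_0<k\le k_1\}$. Let
$$v=d\sum_{\mathbf a}\varphi_{r,\mathbf a},$$
where the sum runs over those $\mathbf a$ whose support contains no $x_k$ with $k\notin(k_0,k_1]$. By (A.3), $v\in\boldsymbol C$ if $d\le cr^s$.

The residual $\rho_k=g_k-v(x_k)$ vanishes outside $(k_0,k_1]$ and lies in $[0,d]$ inside it. It is nonzero only if $x_k$ is within $\Lambda r$ of a state observed outside $(k_0,k_1]$. Since $p_r$ is nonincreasing, Lemma A.2(i) gives
$$\mathbb E\|\rho\|_2^2\le CTd^2\int_0^{(k_1-k_0)h}p_r(u)\,du.\tag{A.8}$$

Now take $k_1=T$, $r=r_*$ and $d=\theta d_T$, with $\theta$ small. In every dimension, $\int_0^1p_r(u)\,du\le Cr^2\nu(r^{-2})$. By (A.2) and Markov's inequality,
$$\mathbb P(\|\rho\|_2^2>\theta z^*)\le C\theta.\tag{A.9}$$

If $q\le3$, apply Lemma A.6 with a single date and $\Delta=\theta$. Outside an event of probability $C\theta$, the least favorable conditional power is at most $\alpha+\sqrt{e^\theta-1}$.

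If $q\ge4$, take $J\asymp T^{2\theta}$ admissible dates spaced $\lceil T^{1-2\theta}\rceil$ observations apart. Call a date *exceptional* if its residual has $\|\rho\|_2^2>\theta\log T$, or has a nonzero entry at least one spacing after the date.

Apply Lemma A.2(ii) with $u\asymp T^{-2\theta}$, taking $2\theta<1/(s+1)$. The second event has probability at most $C\theta+o(1)$ if $q=4$, and $o(1)$ if $q\ge5$. Together with (A.9) and Markov's inequality, this shows that $J_0/J\le\sqrt\theta$ outside an event of probability $C\sqrt\theta+o(1)$.

The residuals of the other dates have disjoint supports. Lemma A.6 bounds the least favorable conditional power, averaged over the dates, by
$$\alpha+\sqrt\theta+\sqrt{T^\theta/J}=\alpha+\sqrt\theta+o(1).$$
In both cases the claim follows by taking $\theta$ small. $\square$

### A.5 Proofs for Section 4

**Proof of Theorem 4.1.** Put $\ell=\lceil T^{1-\delta}\rceil h$ and $d_0=T^{-\beta}$.

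*Upper bound.* Apply Lemma A.5 at $\tau=k_0h$ with
$$n=\big\lfloor T\min\{d_0^{2/s},\ \ell/C_\varepsilon\}\big\rfloor.$$
This tends to infinity because $\beta<s/2$. Write $r^2=nh$, so that $r^s\le d_0$. By (A.1), up to a constant, $n\nu(M)$ is at least
$$T\ell/\log T\ \ (q\le2),\qquad Tr\sqrt\ell\ \ (q=3),\qquad Tr^2\ \ (q\ge4).$$
By the definition of $\beta$, each of these is at least $c_\varepsilon d_0^{-2}/\log T$. Hence $\chi_m(A,B)\le C_\varepsilon'd_0\log T$. For $d=T^{-\beta'}$ with $\beta'<\beta$, criterion (A.7) holds with $R\to\infty$.

*Lower bound.* Let $d=T^{-\beta'}$ with $\beta'>\beta$. Use (A.8) for a single episode, with $r=(d/c)^{1/s}$. We always have $\|\rho\|_2^2\le Td^2\ell$. In addition, $\mathbb E\|\rho\|_2^2$ is at most $CTd^2r\sqrt\ell$ if $q=3$, and at most $CTd^2r^2\log(1/r)$ if $q\ge4$. Since $\beta'>\beta$, one of the applicable bounds tends to zero. Lemma A.6 with $J=1$ completes the proof. $\square$

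**Proof of Theorem 4.2.**

*Step 1: the upper bound in (ii).* Take an interval on which $|\gamma'|\ge c_0>0$. Put
$$n=\lceil Tr_*^2\rceil,\qquad r^2=nh,\qquad u=r^{s_q}/\log^2T,\qquad a=u/r^2.$$
Then $r\asymp r_*$, and $a\to\infty$ because $s_q<2$.

Place about $c/u$ sample dates in the interval, at least $5u$ from one another and from its ends. At each date, apply Lemma A.3 with $t_0=0$ and $I=[a,(1+\theta)a]$, where $\theta<1/2$ is a small constant. These trials use disjoint increments, so they are independent.

Here $\omega(I,I)\asymp a^{2-q/2}$. If $q\le4$, then $\psi/u\ge c\log T$. If $q\ge5$, the identity $s_q(q-2)/2=q-4$ gives
$$\psi/u\ge c\,r^{q-4}u^{-(q-2)/2}=c(\log T)^{q-2}.$$
Thus some trial succeeds with probability tending to one.

The resulting matching has size at least $c\nu(a)$ if $q\le3$, and at least $1$ if $q\ge4$. In all cases its size is at least $c\nu(r^{-2})/\log^2T$.

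Let $A$ and $B$ consist of the sample dates at distances in $[u,(1+2\theta)u]$ to the left and right of the successful date $\tau$. Lemma A.4 at the highest order, together with (A.2), gives $\chi_m(A,B)\le Cd_T\log^2T$. If $\theta$ is small enough, every $w\in\mathscr W(A,B)$ satisfies
$$\Big|\sum_kw_k\gamma(kh)\Big|\ge|\gamma(\tau+u)-\gamma(\tau-u)|-6\theta u\|\gamma'\|_\infty\ge c_0u.$$
By (A.7), the power tends to one if $d/(d_T^{1-s_q/s}\log^4T)\to\infty$. This gives the stated exponents.

*Step 2: approximating the trend at one scale.* Let $t_{r,\mathbf a}$ be the first time in $[0,1]$ at which $X$ lies in the support of $\varphi_{r,\mathbf a}$. Define
$$f_r=\sum_{\mathbf a}\gamma(t_{r,\mathbf a})\varphi_{r,\mathbf a},\qquad D_r(t)=\sup\{|t'-t|:t'\in[0,1],\ |X_{t'}-X_t|\le\Lambda r\},$$
where the sum omits supports that are never visited. Then
$$\|f_r\|_s\le Cr^{-s},\qquad|f_r(X_t)-\gamma(t)|\le CD_r(t).$$

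If $q\le4$, take $v=df_r$ with $r=(Cd)^{1/s}$, so that $v\in\boldsymbol C$. By Lemma A.2(i), the residual satisfies
$$\mathbb E\|\rho\|_2^2\le CTd^2\int_0^1u\,p_r(u)\,du\le CTd^2r^{(q-2)_+}.$$
This tends to zero when $d=T^{-\beta'}$ and $\beta'$ exceeds the stated exponent. Lemma A.6 proves the lower bound in (ii) for $q\le4$.

*Step 3: combining scales when $q\ge5$.* Fix $0<s_-<s_q$ and $s_+>s$. From now on $r$ runs over negative powers of two, and constants may depend on $s_\pm$.

Put $u=r^{s_-}$. If $\sup_tD_r(t)>u$, then the event in Lemma A.2(ii), with gap $u/2$, occurs for some $\tau$ in a grid of mesh $u/2$. For small $r$, this has probability at most
$$Cu^{-1}(r^2/u)^{(q-4)/2}=Cr^{(s_q-s_-)(q-2)/2}.$$
By the Borel–Cantelli lemma,
$$\Xi=\sup_r\,r^{-s_-}\sup_tD_r(t)<\infty\quad\text{a.s.}$$
In particular, $f_r(X_t)\to\gamma(t)$ as $r\to0$.

At every point of the path,
$$f_r-f_{2r}=\sum_{\mathbf a,\mathbf b}\{\gamma(t_{r,\mathbf a})-\gamma(t_{2r,\mathbf b})\}\,\varphi_{r,\mathbf a}\varphi_{2r,\mathbf b},$$
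where the sum is over visited supports. A term that is nonzero at $X_t$ has a coefficient of absolute value at most $C_1D_r(t)$, with $C_1=2\|\gamma'\|_\infty$.

Let $F_r$ be the function on $\mathbb R^q$ obtained by keeping only the terms whose coefficient is at most $r^{s_+}/d$ in absolute value. By (A.3), $\|dF_r\|_s\le Cr^{s_+-s}$. Choose a constant $r_1$ so small that these bounds sum to at most $K/2$ over $r<r_1$. For all small $d$, the function
$$v=d\Big(f_{r_1}+\sum_{r<r_1}F_r\Big)$$
then belongs to $\boldsymbol C$. Telescoping gives
$$|d\gamma(t)-v(X_t)|\le C_1d\sum_{r<r_1}D_r(t)\,\mathbf 1\{C_1dD_r(t)>r^{s_+}\}.\tag{A.10}$$

*Step 4: proof of (i).* Choose $s<s_+<s_-<s_q$. For a given path, take $d$ small enough that $C_1d\,\Xi\le1$. Every indicator in (A.10) then vanishes, so $f=v/d$ satisfies $f(X_t)=\gamma(t)$ and $\|f\|_s<\infty$.

For any $d$, the alternative with stable component $v_0$ now has the same conditional law as the null with stable component $v_0+df$. Taking $v_0=-df$ whenever it lies in $\boldsymbol C$ gives
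$$\Pi(\phi,\mathscr D_\gamma(d))\le\alpha+\mathbb P(d\|f\|_s>K)$$
for all $T$. The constant test attains $\alpha$, which proves the limit as $d\downarrow0$. The final assertion follows because $v_0+df$ always has finite norm.

*Step 5: the lower bound in (ii) when $q\ge5$.* Now $s_-<s_q<s<s_+$. Work on the event $\{\Xi\le R\}$, where $R\ge1$ is a large constant on which $C$ may depend. Put $r_0=d^{1/(s_+-s_-)}$.

The term at scale $r$ in (A.10) is nonzero only if $u_0<D_r(t)\le u_1$, where
$$u_0=\frac{r^{s_+}}{C_1d},\qquad u_1=Rr^{s_-},\qquad\frac{u_1}{u_0}=C_1R\Big(\frac{r_0}r\Big)^{s_+-s_-}.$$
Thus only scales $r\le Cr_0$ contribute. Split $(u_0,u_1]$ dyadically and apply Lemma A.2(i):
$$\mathbb E\big[D_r(t)^2\,\mathbf 1\{u_0<D_r(t)\le u_1\}\big]\le Cu_1^2r^2\Big(r^{q-4}u_1^{-(q-2)/2}\Big)\sum_{j\ge0:\,2^j\le u_1/u_0}2^{j(q-6)/2}.$$
The factor in parentheses is at most one, because $u_1\ge r^{s_q}$.

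The sum is at most $C(r_0/r)^2$. For $q\le6$ this is immediate. For $q\ge7$, the restriction $s\le2$ gives
$$\frac{(s-s_q)(q-6)}2\le\frac{2(q-6)}{q-2}<2,$$
so the bound holds when $s_+$ and $s_-$ are close enough to $s$ and $s_q$.

The expectation is therefore at most $Cr_0^2r^{2s_-}$. Apply Minkowski's inequality to (A.10) and sum over $r\le Cr_0$. This yields
$$\mathbb E\big[\|\rho\|_2^2\,\mathbf 1\{\Xi\le R\}\big]\le CTd^2r_0^{2+2s_-}=CT\,d^{(2+2s_+)/(s_+-s_-)}.$$
Let $d=T^{-\beta'}$ with $\beta'>(s-s_q)/(2s+2)$. The right side tends to zero when $s_+$ and $s_-$ are close enough to $s$ and $s_q$. Since $R$ is arbitrary, $\|\rho\|_2\to0$ in probability. Lemma A.6 with $J=1$ completes the proof. $\square$
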